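# A Short Proof of the Risk Bound for Latent Feature Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Feature Lasso (Yen et al., 2017) is a greedy convex method for learning a dictionary whose subset sums approximate the data. Its main guarantee is that O(K/ε) iterations and Õ(DK/ε³) samples bring the risk within ε of that of the best K features in dimension D. The original proof analyzes coordinate descent in exponentially many variables and then invokes restricted strong convexity. We replace this analysis with a direct comparison to the subspace spanned by the K features, which needs one Gaussian average and a scalar recursion. The smoothness constant, the strong convexity assumption and the norm of the reference dictionary all disappear. A supplementary argument makes the bound uniform in the number of iterations, with Õ(DK/ε²) samples.

## 1. Introduction

A latent feature model describes each observation as the sum of a subset of K unknown vectors. Fitting one is a combinatorial problem, since a subset must be chosen for every sample. Yen et al. (2017) gave a convex relaxation with one variable for each binary pattern on the sample, together with a greedy algorithm. Their main result, Theorem 3 of that paper, bounds the population risk of its output for every bounded distribution.

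Their proof has four stages:

1. Bound the progress of approximate coordinate descent, using a smoothness constant γ and an auxiliary ℓ₁ minimization lemma.
2. Convert the ℓ₁ norm of a restricted optimum into its sparsity, using a strong convexity constant β.
3. Bound the regularization bias, using the norm R of the reference dictionary.
4. Pass from the sample to the population with a net.

The approach was later extended to mixed regression (Yen et al., 2018). We know of no other proof of the risk bound.

The closest optimization results are those of Bach (2013) and Yu et al. (2014), who analyze conditional gradient methods with a multiplicatively approximate oracle. Bach also treats binary factors and the variational form of the penalty used below. Bounds of this type depend on the norm of a reference solution. Net arguments for reconstruction errors appear in Maurer & Pontil (2010).

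In this work, we observe that the proof becomes easier with a stronger competitor. Every subset sum of K vectors lies in their span. If the algorithm does worse than projection onto that span, its residuals have a large component in a K-dimensional space. A random half-space then selects residuals with a long sum, and a long sum is what the greedy step looks for. This replaces stages 1–3. The half-space average is due to Kaufman & Rickert (1966), and the ensuing recursion is standard in greedy approximation (DeVore & Temlyakov, 1996). Our contribution is their use, through the subspace comparison, to remove γ, β and R.

## 2. Problem Setup

Let $x\in\mathbb R^D$ be random with $\|x\|\le1$, and let the rows $x_1,\dots,x_N$ of $X$ be independent copies of $x$. For a matrix $W$ with any finite number of rows $w_j\in\mathbb R^D$, put

$$
\mathcal C(W)=\{W^Tb: b\text{ binary}\},\qquad
\ell_W(x)=\tfrac12\operatorname{dist}(x,\mathcal C(W))^2,\qquad
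|W|=\sum_j\|w_j\|.
$$

The risk is $r(W)=E\,\ell_W(x)$, and $r_N(W)$ is its sample version. Zero rows may be added or deleted freely.

Since $0\in\mathcal C(W)$, the distance above is at most 1. Hence, on the unit ball,

$$
0\le\ell_W\le\tfrac12,\qquad
\|\ell_W-\ell_V\|_\infty\le d_H(\mathcal C(W),\mathcal C(V))\le|W-V|, \tag{1}
$$

where $d_H$ is the Hausdorff distance.

We use two textbook facts.

- **Hoeffding's inequality.** If a function takes values in an interval of length $b$, each one-sided deviation of its sample mean from its expectation exceeds $t$ with probability at most $e^{-2Nt^2/b^2}$.
- **Volume bound.** A ball of radius $L$ in an $n$-dimensional normed space has an $\eta$-net of size at most $(1+2L/\eta)^n$.

## 3. Latent Feature Lasso

Let $Z$ be the matrix whose columns are all nonzero $z\in\{0,1\}^N$. For $\lambda,\tau>0$, the estimator minimizes $F(c)=f(c)+\lambda\|c\|_1$ over $c\ge0$, where

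$$
f(c)=\min_W\Big\{\frac1{2N}\|X-ZW\|_F^2+\sum_z\frac{\tau\|w_z\|^2}{2c_z}\Big\} \tag{2}
$$

and $w_z=0$ whenever $c_z=0$. These are equations (7) and (11) of Yen et al. (2017). The dictionary associated with $c$ is the minimizer in (2). Their proof writes it as $\hat W=D_cW$, in rescaled variables.

Set $\alpha=\sqrt{2\lambda\tau}$. The minimum of $\tau\|w\|^2/(2c)+\lambda c$ over $c\ge0$ is $\alpha\|w\|$. Therefore, if $c$ minimizes $F$ on a set of coordinates, its dictionary minimizes

$$
\Phi(W)=\frac1{2N}\|X-ZW\|_F^2+\alpha|W|
$$

on the same set of rows. Each row of $Z$ is an admissible code, so

$$
r_N(W)+\alpha|W|\le\Phi(W). \tag{3}
$$

## 4. Algorithm

With residual $A=X-ZW$, the partial derivatives of $f$ are $\partial_zf=-\|A^Tz\|^2/(2N^2\tau)$. Algorithm 1 of Yen et al. (2017) thus starts from $W_0=0$ and an empty active set, and repeats the following steps.

1. Find $\hat z$ with $\|A^T\hat z\|^2\ge\mu\max_z\|A^Tz\|^2$, where $\mu=3/5$.
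2. Add $\hat z$ to the active set.
3. Minimize $F$, equivalently $\Phi$, on the active set.
4. Remove the atoms with zero coefficient.

Yen et al. implement Step 1 by semidefinite rounding. As in their analysis, we take Step 1 to meet its guarantee and Step 3 to be exact.

The output $\hat W=W_T$ has at most $T$ nonzero rows. Since $\Phi$ never increases and $\Phi(0)\le1/2$, it also satisfies $|W_T|\le1/(2\alpha)$.

## 5. Analysis

Throughout, $\bar W$ is any fixed matrix with $K\ge1$ rows, for example a risk minimizer, and $\epsilon,\rho\in(0,1)$.

### 5.1. Convergence Analysis

The first theorem compares the objective directly with the empirical risk of $\bar W$.

**Theorem 1.** *For every sample, all $\lambda,\tau>0$ and all $T\ge1$,*

$$
\Phi(W_T)\le r_N(\bar W)+\frac{4\pi K}{\mu T}+\alpha\sqrt{\frac{2\pi K}{\mu}}.
$$

In particular, if $T\ge42K/\epsilon$ and $\alpha\le\epsilon/(30\sqrt K)$, then

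$$
\Phi(W_T)\le r_N(\bar W)+\tfrac58\epsilon. \tag{4}
$$

### 5.2. Risk Analysis

One net turns (4) into the risk bound.

**Theorem 2.** *Suppose that $\alpha\le\epsilon/(30\sqrt K)$ and*

$$
T\ge\frac{42K}{\epsilon},\qquad
N\ge\frac8{\epsilon^2}\Big[DT\log\Big(1+\frac{16}{\alpha\epsilon}\Big)+\log\frac2\rho\Big].
$$

*Then $r(W_T)\le r(\bar W)+\epsilon$ with probability at least $1-\rho$.*

Write $\Lambda=\log(2K/(\epsilon\rho))$. For $T$ of order $K/\epsilon$ and $\alpha=\epsilon/(30\sqrt K)$, the sample size is $O(DK\epsilon^{-3}\Lambda)$. The original choice $\lambda=\tau=N^{-1/2}$ is also covered, with a factor $\log N$ as in the original proof.

That proof fixes $T$ of order $K/\epsilon$, treats $\gamma/\beta$ as a constant, and requires $N\gtrsim DT/\epsilon^2$. Sections 6.1 and 6.2 replace all of it.

The printed statement of Yen et al. allows more than their proof covers. For $\|\bar W\|_F\le R$ and suitable $\lambda,\tau$, it asserts the same conclusion whenever

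$$
T\ge\frac{4\gamma}{\mu^2\beta}\cdot\frac K\epsilon,\qquad
N=\Omega\Big(\frac{DK}{\epsilon^3}\log\frac{RK}{\epsilon\rho}\Big), \tag{5}
$$

with no upper limit on $T$. Here $\gamma$ is a coordinatewise Lipschitz constant of $\nabla f$. To define $\beta$, let $\mathcal A^*$ be the set of nonzero columns of an optimal code matrix for $\bar W$ on the sample, and let $c^*$ minimize $F$ on these coordinates. Then $\beta$ is a strong convexity constant of $F$ on $\mathcal A^*$, which we need to be valid only near $c^*$. The next theorem covers this literal reading too.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\alpha=\epsilon/(30\sqrt K)$ and*

$$
N\ge C\,DK\epsilon^{-2}\log^2(2/\epsilon)\,\Lambda. \tag{6}
$$

*With probability at least $1-\rho$, the bound $r(W_T)\le r(\bar W)+\epsilon$ holds simultaneously for all $T\ge42K/\epsilon$ and, if $\beta>0$, for all $T\ge4\gamma K/(\mu^2\beta\epsilon)$.*

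To deduce the claim under (5), read its logarithm as at least 1, as usual. If $R\sqrt K\le\epsilon$, then (1) already gives $r(W_T)\le r(0)\le r(\bar W)+\epsilon$. Otherwise that logarithm is at least a constant multiple of $\log(2K/\rho)$. Since $\log^2(2/\epsilon)\Lambda=O(\epsilon^{-1}\log(2K/\rho))$, condition (5) then implies (6).

To express $\lambda=\tau$ as a function of $N$, define $\alpha$ from the smallest $\epsilon$ allowed by (6). This choice also serves every larger $\epsilon$, because the iteration bounds use only $\alpha\le\epsilon/(30\sqrt K)$.

## 6. Appendix

### 6.1. Proof of Theorem 1

Fix $t\ge0$ and let $a_i$ be the rows of $A=X-ZW_t$. The function $\theta\mapsto\Phi(\theta W_t)$ is minimized at $\theta=1$. Differentiating gives $\alpha|W_t|=\langle A,X-A\rangle/N$, so

$$
\Phi(W_t)=\frac1N\sum_i\Big(\langle a_i,x_i\rangle-\tfrac12\|a_i\|^2\Big).
$$

Let $P$ be the orthogonal projection onto the row space of $\bar W$, which contains $\mathcal C(\bar W)$. For $\|x\|\le1$,

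$$
\begin{aligned}
\langle a,x\rangle-\tfrac12\|a\|^2
&=\langle Pa,x\rangle+\langle a,x-Px\rangle-\tfrac12\|a\|^2\\
&\le\|Pa\|+\tfrac12\|x-Px\|^2\le\|Pa\|+\ell_{\bar W}(x).
\end{aligned}
$$

Let $g$ be a standard Gaussian vector in that row space. Then $E\langle g,a\rangle_+=\|Pa\|/\sqrt{2\pi}$ and $E\|g\|\le\sqrt K$, so

$$
\sum_i\|Pa_i\|=\sqrt{2\pi}\,E\max_{z\in\{0,1\}^N}\langle g,A^Tz\rangle\le\sqrt{2\pi K}\,\max_z\|A^Tz\|.
$$

The three displays combine to give

$$
\Phi(W_t)-r_N(\bar W)\le\frac{\sqrt{2\pi K}}N\max_z\|A^Tz\|. \tag{7}
$$

Put $s=\|A^T\hat z\|/N$, $B=\sqrt{2\pi K/\mu}$ and $d_t=\Phi(W_t)-r_N(\bar W)-B\alpha$. By (7) and Step 1, $d_t\le B(s-\alpha)$.

Add to row $\hat z$ of $W_t$ a vector of length $h=(s-\alpha)_+$ in the direction $A^T\hat z$. Since $\|\hat z\|^2\le N$, the change in $\Phi$ is at most $-hs+h^2/2+\alpha h=-h^2/2$. Step 3 does at least as well, so

$$
d_{t+1}\le d_t-\frac{(d_t)_+^2}{2B^2}. \tag{8}
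$$

If $d_T\le0$, we are done. Otherwise $d_0\ge\dots\ge d_T>0$, and for $t<T$,

$$
\frac1{d_{t+1}}-\frac1{d_t}=\frac{d_t-d_{t+1}}{d_td_{t+1}}\ge\frac1{2B^2}.
$$

Summing gives $d_T\le2B^2/T$. ∎

### 6.2. Proof of Theorem 2

Take an $\epsilon/16$-net, in the norm $|\cdot|$, of $\{W\in\mathbb R^{T\times D}:|W|\le1/(2\alpha)\}$, with at most $(1+16/(\alpha\epsilon))^{DT}$ points. Consider the inequalities

$$
r(V)\le r_N(V)+\epsilon/8\quad(V\text{ in the net}),\qquad r_N(\bar W)\le r(\bar W)+\epsilon/8.
$$

By Hoeffding's inequality, each fails with probability at most $e^{-N\epsilon^2/8}$. So all of them hold with probability at least $1-\rho$. In that case (1), (3) and (4) give

$$
r(W_T)\le r_N(W_T)+\tfrac14\epsilon\le\Phi(W_T)+\tfrac14\epsilon\le r_N(\bar W)+\tfrac78\epsilon\le r(\bar W)+\epsilon.\qquad∎
$$

### 6.3. Proof of Theorem 3

For unrestricted $T$ we need a net whose size does not depend on the number of rows. We obtain it by sampling the segments of a zonotope, a classical device (Bourgain et al., 1989; see also Bach, 2017), and by random rounding as in Cassels (1975).

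**Lemma 1.** *For $L>0$ and every integer $m\ge1$, the class $\{\ell_W:|W|\le L\}$ has a $6L/\sqrt m$-net in the uniform norm of size at most $(9m)^{mD}$.*

*Proof.* Fewer than $m$ rows of $W$ are longer than $L/m$. Let $U$ consist of the remaining nonzero rows. If there are any, we replace them by a matrix $V$ with $m$ independent rows $v_k$. Each $v_k$ is obtained by drawing a row $u$ of $U$ with probability $\|u\|/|U|$ and rescaling it to length $|U|/m$.

The support function of $\operatorname{conv}\mathcal C(V)$ is $h_V(y)=\sum_k\langle y,v_k\rangle_+$, and $Eh_V=h_U$. With independent uniform signs $\sigma_k$, the symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, in turn,

$$
E\sup_{\|y\|\le1}|h_V(y)-h_U(y)|
\le2E\sup_{\|y\|\le1}\Big|\sum_k\sigma_k\langle y,v_k\rangle_+\Big|
\le4E\Big\|\sum_k\sigma_kv_k\Big\|.
$$

The right side is at most $4L/\sqrt m$. The supremum on the left is the Hausdorff distance between the two convex hulls. Fix $V$ for which it is at most $4L/\sqrt m$.

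A point of $\operatorname{conv}\mathcal C(U)$ has the form $U^Tq$ with all $q_j\in[0,1]$. Rounding to independent bits $b_j$ with means $q_j$ gives

$$
E\|U^T(b-q)\|^2\le\tfrac14\sum_j\|u_j\|^2\le\frac{L^2}{4m}.
$$

Thus $\mathcal C(U)$ is within $L/(2\sqrt m)$ of its convex hull, and the same holds for $V$. Hence $d_H(\mathcal C(U),\mathcal C(V))\le5L/\sqrt m$.

Restoring the long rows adds the same set to both sides and does not increase this distance. The resulting dictionary has at most $2m$ rows and norm at most $L$. Such dictionaries have an $L/\sqrt m$-net of size at most $(1+2\sqrt m)^{2mD}\le(9m)^{mD}$. Now apply (1). ∎

**Estimation error.** We use chaining (Dudley, 1967). Let $J=\lceil\log_2(16/\epsilon)\rceil$, and fix an integer $L$ with $1\le L\le1+1/(2\alpha)$. For $1\le k\le J$, Lemma 1 with $m=36L^24^k$ gives a $2^{-k}$-net $\mathcal F_k$ of size at most $e^{4^kH}$. Here $H=C_0L^2D\Lambda$ for an absolute constant $C_0\ge1$, because $m=O(K/\epsilon^4)$. Set $\mathcal F_0=\{0\}$.

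For $|W|\le L$, choose $\phi_k\in\mathcal F_k$ within $2^{-k}$ of $\ell_W$ and write

$$
\ell_W=(\ell_W-\phi_J)+\sum_{k=1}^J(\phi_k-\phi_{k-1}).
$$

The $k$th increment has uniform norm at most $3\cdot2^{-k}$ and ranges over at most $e^{2\cdot4^kH}$ functions. For each of them, the expectation exceeds the sample mean by more than $\alpha L/J$ with probability at most

$$
\exp\Big(-\frac{N\alpha^2L^24^k}{18J^2}\Big)\le e^{-3\cdot4^kH},
$$

by (6) with $C$ large enough. A union bound over all increments, all $k$ and all $L$ gives total failure probability at most $\sum_{k,L\ge1}(\rho/2)^{4^kL^2}\le\rho/2$.

Outside this event, take $L=\lfloor|W_T|\rfloor+1$. By (3), for every $T$,

$$
r(W_T)\le r_N(W_T)+\alpha L+2\cdot2^{-J}\le\Phi(W_T)+\epsilon/4.
$$

Also $r_N(\bar W)\le r(\bar W)+\epsilon/8$, except with probability $\rho/2$. So the risk bound holds for every $T$ that satisfies (4), and in particular for all $T\ge42K/\epsilon$.

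**The threshold in (5).** It remains to show that this threshold also implies (4). If $\Phi(0)\le r_N(\bar W)+\epsilon/2$, then (4) holds for all $T$. Otherwise $\mathcal A^*$ is nonempty, and (7) at $t=0$ shows that $s_0=\max_z\|X^Tz\|/N$ satisfies

$$
s_0^2>\frac{\epsilon^2}{8\pi K}>32\alpha^2.
$$

Solving the ridge regression (2) and differentiating twice gives

$$
f(c)=\frac{\operatorname{tr}(X^TQX)}{2N},\qquad
\partial_z^2f(c)=\frac{\|X^TQz\|^2\,z^TQz}{N^3\tau^2},\qquad
Q=\Big(I+\frac1{N\tau}\sum_zc_zzz^T\Big)^{-1}\preceq I,
$$

and the residual is $QX$.

At $c^*$, optimality gives $-\partial_zf\le\lambda$ for $z\in\mathcal A^*$, that is, $\|X^TQz\|\le N\alpha$. Hence $\beta\le\partial_z^2f(c^*)\le\alpha^2/\tau^2$.

Some binary $z$ with at least $N/2$ ones has $\|X^Tz\|\ge Ns_0/2$. Indeed, if a maximizer $z^*$ has too few ones, the triangle inequality shows that $\mathbf 1$ or $\mathbf 1-z^*$ works. Hence $\gamma\ge\partial_z^2f(0)\ge s_0^2/(8\tau^2)$.

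It follows that $\gamma/\beta>4$, so $4\gamma/(\mu^2\beta)>42$. Every $T$ allowed by (5) therefore satisfies (4). ∎

### 6.4. Remark on the Original Convergence Bound

We did not need Theorem 1 of Yen et al. (2017), but the same recursion proves it. Let $c'\ge0$ be any nonzero reference point, and put $G=\max_z(-\partial_zf(c^t))$ at the iterate $c^t$.

Optimality under scaling gives $\langle\nabla f(c^t)+\lambda\mathbf 1,c^t\rangle=0$. Convexity then gives $F(c^t)-F(c')\le(G-\lambda)\|c'\|_1$. A step along $\hat z$ lowers $F$ by at least $(\mu G-\lambda)_+^2/(2\gamma)$. Thus (8) holds with

$$
d_t=F(c^t)-F(c')-\frac{1-\mu}{\mu}\lambda\|c'\|_1,\qquad B^2=\frac{\gamma\|c'\|_1^2}{\mu^2}.
$$

The conclusion $d_T\le2B^2/T$ is their bound with the additive term halved. For $c'=0$ the bound follows from monotonicity.
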